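# Whitened ReLU Graph Neural Networks Have a Sharp Worst-Case Spectral Threshold That Learning Cannot Lower

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight Reparameterization (WeightRep) whitens the features in each layer of a graph neural network (GNN). It is known to prevent oversmoothing for the identity activation, but it is used with ReLU, and its accuracy still falls with depth. We determine what a linear readout can recover from the ReLU network in the worst case.

Consider an eigenvector of a symmetric normalized aggregation operator, and let $\theta$ be the ratio of its eigenvalue to the $(r+1)$-st one, in modulus. Suppose that $\theta^2>2-2/\pi$, that the width $d$ is a large multiple of $r$, and that the input has full rank on the leading $r$ eigenvectors. We prove that random weights keep this eigenvector decodable up to a depth exponential in $d$, on a graph of any size. After a burn-in, the squared error is at most about $(1-2/\pi)/(\theta^2-1)$. The same threshold suffices for partial whitening, with orthogonal weights and a larger width.

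For full whitening, neither the threshold nor the error can be improved. We construct dense non-symmetric operators on which, at any fixed depth and with many signals, **all** weights that keep the pre-activations white perform like random weights. Below the threshold these networks lose the signals exponentially fast, while a rank-deficient network keeps all of them. For random weights we prove the same error law on symmetric operators.

**Keywords:** Graph neural networks, Oversmoothing, Whitening, Dimensional collapse.

## 1. Introduction

Deep message-passing networks often perform worse than shallow ones. The usual explanation is oversmoothing: repeated averaging drives node features toward a single direction (Li et al., 2018; Oono and Suzuki, 2020). Zhuo et al. (2024) argued that this is a failure of learning and not of the architecture. They constructed weights with which a linear GNN does not oversmooth, and they proposed WeightRep, which maintains such weights by whitening every layer.

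Their work leaves two questions. First, its guarantees concern linear networks, where whitening only changes the basis of the feature space. With ReLU, whitening determines where the activation cuts the features, so it changes the space itself. Does useful information survive? Second, the accuracy of WeightRep still drops with depth. The authors suggest optimization as a possible cause and leave the matter open. Would better weights remove the drop?

In the worst case, both answers depend on one constant, $\kappa=2-2/\pi\approx1.363$. Write $\mathrm{ReLU}(z)=(z+|z|)/2$. The first term transports the signal. In a white layer the second term acts as noise, with $\kappa-1$ times the energy of the signal, and aggregation must remove this noise as fast as it is created. Our contributions are the following.

- **Random weights suffice above the threshold.** We give a finite-width guarantee for ReLU WeightRep on every graph whose spectral ratio satisfies $\theta^2>\kappa$, assuming that the input sees the leading eigenvectors. It covers every exponent $p\in[-\frac12,0)$, with orthogonal weights when $p>-\frac12$. For full whitening it lasts for $e^{\Omega(d)}$ layers, and this order is optimal.
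- **Learning cannot improve the guarantee.** On certain dense, doubly stochastic, non-symmetric operators, every network with white pre-activations has asymptotically the error that we guarantee for random weights, at each fixed depth. For $1\le\theta^2<\kappa$ on these operators, keeping the signals requires giving up whiteness.
- **The threshold is also sharp for symmetric operators**, when the weights are random and the whitening is full.

## 2. Related Work

**Normalization and Oversmoothing.** The closest results are those of Zhuo et al. (2024) and Scholkemper et al. (2025). The latter show that a linearized GNN with batch normalization converges to a leading eigenspace. For injective nonlinear activations they bound the distance from one direction, which does not identify the signals that survive. Daneshmand et al. (2020) prove rank bounds for linear batch-normalized networks. Chen et al. (2026) analyze normalized linear propagation on block models. Kawamoto et al. (2018) give a heuristic mean-field theory of untrained nonlinear GNNs, and Epping et al. (2024) find a non-oversmoothing phase at infinite width.

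**Other Causes of Degradation.** Cong et al. (2021) attribute the cost of depth to training and generalization. Kormann et al. (2026) observe accuracy falling without oversmoothing. Wadia et al. (2021) show that whitening the input data can harm generalization. The obstruction found here concerns hidden layers and holds for all weights.

**Sources of the Techniques.** Splitting an activation into a linear part and noise is standard in random matrix theory (Pennington and Worah, 2017). The number $2/\kappa=\pi/(\pi-1)$ appears as a gradient explosion rate in Yang et al. (2019). Our recursion resembles the noisy power method (Hardt and Price, 2014; Balcan et al., 2016). Those analyses assume that the noise is small along the leading eigenvectors, whereas we cancel that component exactly. The converse uses the conditioning method of Bolthausen (2014) and the mirrored channels of Balduzzi et al. (2017).

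## 3. Preliminaries

### 3.1. Notations and Assumption

The graph has $N$ nodes, input $X\in\mathbb R^{N\times d_0}$ and aggregation operator $P$. We write $\|\cdot\|$ for the Euclidean or operator norm, $|Z|$ for the entrywise absolute value, and $\Pi_{\mathcal U}$ for the orthogonal projector onto $\mathcal U$. The span of a matrix is its column space. Powers of a positive semidefinite matrix, including the zeroth, are taken on its range and vanish on its kernel. Throughout,
$$\gamma^2=1-2/\pi,\qquad \kappa=1+\gamma^2.$$

**Assumption 1** *We have $\|P\|\le1$. There are subspaces $0\ne\mathcal S\subseteq\mathcal U\subseteq\mathbb R^N$, with $\dim\mathcal U\le r$, such that $\mathcal S$, $\mathcal U$ and $\mathcal U^\perp$ are $P$-invariant. For some $0<\mu\le\lambda\le1$,*
$$\|Py\|\ge\lambda\|y\|\ \text{ on }\mathcal S,\qquad \|Pv\|\le\mu\|v\|\ \text{ on }\mathcal U^\perp .$$
*The spectral ratio is $\theta=\lambda/\mu$.*

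For the symmetric GCN operator of any graph, order the eigenvalues by decreasing modulus. Then $\mathcal U$ can be the span of the first $r$ eigenvectors, $\mu$ any positive upper bound on $|\lambda_{r+1}|$, and $\mathcal S$ the span of those with $|\lambda_i|\ge\lambda$. No gap between consecutive eigenvalues is needed.

### 3.2. Graph Neural Networks

Let $\sigma$ be ReLU. A *vanilla GNN* of width $d$ has pre-activations
$$Z^{(1)}=PXW^{(0)},\qquad Z^{(k+1)}=P\sigma(Z^{(k)})W^{(k)}.$$
For $p\in[-\frac12,0)$, put $\mathrm{Rep}_p(Y)=Y(Y^\top Y)^p$ and $q=1+2p\in[0,1)$. *WeightRep* is the network
$$Z^{(1)}=\mathrm{Rep}_p(PXW^{(0)}),\qquad Z^{(k+1)}=\mathrm{Rep}_p\big(P\sigma(Z^{(k)})W^{(k)}\big).\tag{1}$$
It is a vanilla GNN whose weights depend on the input. The case $p=-\frac12$ is full whitening. We omit the small ridge term used in implementations.

*Random weights* are mutually independent and independent of $(P,X)$. The matrix $W^{(0)}$ has i.i.d. centered Gaussian entries, and the later matrices are Haar orthogonal. When $p=-\frac12$, the later matrices may instead be Gaussian.

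### 3.3. Metrics for Oversmoothing and Retention

The Dirichlet energy is $E(Z)=\mathrm{Tr}\,Z^\top(I-P)Z$. Whitening can keep it positive even when the features are pure noise, so we also measure what a linear readout recovers.

**Definition 1** *Let the columns of $U$ be an orthonormal basis of $\mathcal S$. The retention of $Z$ is*
$$R(Z)=\|\Pi_{\mathrm{span}\,Z}\,U\|_F^2/\dim\mathcal S\in[0,1].$$
*A network is $s$-white up to depth $L$ if $\|Z^{(k)\top}Z^{(k)}-I_d\|_F\le s$ for all $k\le L$. It is white if $s=0$.*

The *input condition number* $\chi\ge1$ is the least value of $\|Z^{(1)}\|\,\|A\|$ over linear maps $A:\mathcal S\to\mathbb R^d$ with $\Pi_{\mathcal U}Z^{(1)}Ay=y$ for all $y\in\mathcal S$. For random weights and $d\ge r$, it is almost surely finite whenever $\mathcal S\subseteq\Pi_{\mathcal U}(\mathrm{span}\,X)$. It equals $1$ if $p=-\frac12$, $d\ge d_0$ and $\mathcal S\subseteq\mathrm{span}\,X$.

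Our results involve the map
$$F_\kappa(R)=\frac{\theta^2R}{\kappa+(\theta^2-1)R}.$$
Its iterates from any $R>0$ converge to $(\theta^2-\kappa)/(\theta^2-1)$ if $\theta^2>\kappa$. They decay exponentially if $\theta^2<\kappa$. Replacing $\kappa$ by $1$ gives the corresponding map for a linear network.

## 4. WeightRep with ReLU and Random Weights

### 4.1. A Guarantee on Every Graph

**Theorem 2** *Fix $p\in[-\frac12,0)$ and $\bar\kappa>\kappa$. There is $C=C(p,\bar\kappa)$ with the following property. Let Assumption 1 hold, let $\chi<\infty$ almost surely, and suppose that*
$$d_*:=\frac{d}{K\log(2K)}\ge C(r+\log d),\qquad\text{where }K=(4d/\mu^2)^q.$$
*Run (1) with random weights. With probability at least $1-Le^{-d_*/C}$, for every $k\le L$ and every unit vector $y\in\mathcal S$ there is $b\in\mathbb R^d$ with*
$$\|y-Z^{(k)}b\|^2\le e_k,\qquad \|b\|^2\,\|Z^{(k)}\|_F^2\le 2d,$$
*in each of the following cases.*

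*(a) If $p=-\frac12$, then $e_k=1-F_{\bar\kappa}^{\circ(k-1)}(\chi^{-2})$.*

*(b) If $\theta^2>\bar\kappa$, then $e_k=e_\infty+\rho^{k-1}\chi^2/\omega$, where*
$$\omega=\Big(\frac{\bar\kappa}{\theta^2}\Big)^{q/(1-q)},\qquad e_\infty=\frac{(\bar\kappa-1)\,\omega}{\theta^2-1}<1,\qquad \rho=q+(1-q)\frac{\bar\kappa}{\theta^2}<1.$$

The proofs for this section are in Appendix A. Under full whitening $K=1$, so a width proportional to $r$ suffices, whatever the number of nodes. The input affects only a burn-in of order $\log\chi$ layers. The bound on $b$ says that the readout is well conditioned at every depth.

**Remark.** Raising $p$ lowers $e_\infty$ but raises the required width. This trade-off is consistent with the preference for $p\in\{-0.3,-0.2\}$ reported by Zhuo et al. (2024), although their networks are trained and ours are not.

**Corollary 3** *In case (b), let $P$ be symmetric. On the same event, the following hold for all $k\le L$.*

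*(i) If $\mathcal S$ contains an eigenvector with eigenvalue $\nu<1$, then*
$$E\Big(\frac{\sigma(Z^{(k)})}{\|\sigma(Z^{(k)})\|_F}\Big)\ge\frac{1-\nu}{16\,d\,\max\{\chi^2/\omega,\ (1-e_\infty)^{-1}\}}.$$

*(ii) If $\lambda<1$ and $\mathcal S$ contains all eigenvectors with eigenvalue at least $\lambda$, then every unit vector $y$ lies within $\sqrt{e_k}+\sqrt{E(y)/(1-\lambda)}$ of $\mathrm{span}\,Z^{(k)}$.*

Part (i) is a ReLU counterpart of the energy guarantee of Zhuo et al. (2024). Part (ii) says that every sufficiently smooth label vector remains decodable.

### 4.2. The Depth Range Is Optimal

Unlike the linear network, the ReLU network can eventually collapse.

**Proposition 4** *Let $P=\frac13\begin{pmatrix}2&1\\1&2\end{pmatrix}$, $X=I_2$, $p=-\frac12$ and $d\ge2$, with random weights. For an absolute constant $C$, with probability at least $1/2$ the matrix $Z^{(k)}$ has rank at most one for all $k\ge e^{Cd}$.*

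Theorem 2 applies to this example with $\mathcal S=\mathcal U=\mathbb R^2$ and arbitrarily small $\mu$. Its features therefore survive for $e^{\Theta(d)}$ layers.

## 5. The Limits of White Networks

### 5.1. A Family of Operators

Fix $\theta\ge1$ and $r\le d$. Let $\Xi\in\mathbb R^{N\times d}$ be standard Gaussian, let $J=\mathbf 1\mathbf 1^\top/N$, and take the input
$$X=\mathrm{Rep}_{-1/2}\big((I-J)\Xi\big).$$
Let $U$ consist of the first $r$ columns of $X$. Let $T$ be an orthogonal map of $\mathcal W=\mathrm{span}(\mathbf 1,U)^\perp$, extended by zero on $\mathcal W^\perp$. Define
$$P_0=J+\theta UU^\top+T,\qquad P=\mu P_0+(1-\mu)J,\qquad \mu=\frac1{2\theta N}.\tag{2}$$

The entries of $P_0$ have modulus at most $\theta$. Hence $P$ has positive entries, and it is doubly stochastic and normal. It belongs to the class $\mathcal P$ of Zhuo et al. (2024) for the complete graph with self-loops. Assumption 1 holds with ratio $\theta$, $\mathcal S=\mathrm{span}\,U$, and $\mathcal U=\mathrm{span}(\mathbf 1,U)$ of dimension $r+1$.

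The targets are thus both input features and leading eigenvectors. Put
$$R_1=1,\qquad R_{k+1}=F_\kappa(R_k).$$

### 5.2. Freely Learnable Weights

**Theorem 5** *Fix $\theta\ge1$, $r\le d$ and $L$, and let $T$ in (2) be Haar distributed given $X$. With probability tending to one as $N\to\infty$, the following holds simultaneously for all $s\ge0$ and all weights. If the vanilla ReLU GNN is $s$-white up to depth $L$, then*
$$\Big|\sqrt{R(Z^{(k)})}-\sqrt{R_k}\Big|\le\frac{C_\theta(1+s)}{\sqrt r}\sum_{j=0}^{k-1}\Big(\frac{\theta}{\sqrt\kappa}\Big)^j\qquad(k\le L).$$
*On the same event, WeightRep with $p=-\frac12$ and any invertible weights is $C_\theta^L$-white up to depth $L$. The constant $C_\theta$ depends only on $\theta$.*

The weights may have any norm and may depend on $P$, $X$ and the targets. The bound does not depend on $d$, so extra width does not help. The proofs for this section are in Appendix B.

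**Corollary 6** *(i) Fix $\theta\ge1$, $k$ and $\eta>0$. Let $r$ be large and $d\ge Cr$, with $C=C(\theta,k,\eta)$. Under Assumption 1, whenever $\mathcal S\subseteq\mathrm{span}\,X$ and $d_0\le d$, full whitening with random weights has $R(Z^{(k)})\ge R_k-\eta$ with probability at least $1-ke^{-d/C}$. On the event of Theorem 5, with $L\ge k$, no white network has $R(Z^{(k)})>R_k+\eta$.*

*(ii) Let $1\le\theta^2<\kappa$. On that event, every $s$-white network satisfies*
$$r\,R(Z^{(k)})\le2r\,(\theta^2/\kappa)^{k-1}+C'_\theta(1+s)^2\qquad(k\le L).$$
*If $d\ge2r$, another vanilla ReLU GNN of the same width has retention $1$ and normalized Dirichlet energy $1-\theta\mu$ at every depth.*

By (i), random weights are asymptotically optimal among white networks in the worst case. By (ii), a white network eventually retains only a bounded number of dimensions' worth of signal. The network that retains everything has pre-activations $[U,-U,0]$, of rank at most $d/2$. On these operators, the loss is caused by ruling out dimensional collapse.

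### 5.3. Symmetric Operators

The operator in Theorem 5 is not symmetric. For random weights this is unnecessary.

**Theorem 7** *Fix $\theta\ge1$ and $\alpha\in(0,1]$. In (2), take $r=\lfloor\alpha d\rfloor$ and $T=\Pi_{\mathcal W}$, so that $P$ is symmetric. For WeightRep with $p=-\frac12$ and random weights, and for every $k$ and $\eta>0$,*
$$\lim_{d\to\infty}\limsup_{N\to\infty}\ \Pr\big(|R(Z^{(k)})-R_k|>\eta\big)=0.$$

Taking $\alpha$ small shows that Theorem 2(a) fails for every $\bar\kappa<\kappa$, even on symmetric operators.

## 6. Conclusions

The worst-case behavior of a fully whitened ReLU GNN is described by the map $F_\kappa$. Above the spectral ratio $\sqrt{2-2/\pi}\approx1.168$, untrained hidden layers retain the leading eigenvectors for exponentially many layers. Below it, there are operators on which no white network retains them. The degradation that remains after whitening therefore need not be an optimization problem.

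The results have limits. Theorem 2 gives no depth-uniform guarantee when the leading $\Theta(d)$ eigenvalues are nearly equal, as they can be in sparse graphs. The matching examples are dense and synthetic, and we do not claim that they explain any particular benchmark. We have not proved the bound over all weights for a symmetric operator, nor sharpness for $p>-\frac12$.

## Appendix A. Proofs for Section 4

We use two concentration inequalities for a $\Lambda$-Lipschitz function $f$.

- **(C1)** On the unit sphere of $\mathbb R^d$, or on $SO(d)$ with the Frobenius metric, and for $d\ge3$, we have $\Pr(f\ge\mathbb Ef+u)\le e^{-c_0du^2/\Lambda^2}$ with an absolute constant $c_0>0$ (Meckes, 2019, Chapter 5).
- **(C2)** If $f$ is convex and its arguments are independent uniform signs, then $\Pr(f\ge\mathbb Ef+u)\le e^{-u^2/(8\Lambda^2)}$ (Boucheron et al., 2013, Theorem 6.10).

### A.1. One ReLU Layer

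**Lemma 8** *For $\eta\in(0,1)$ there is $C_\eta$ with the following property. Let $K\ge1$ and $d_*=d/(K\log(2K))\ge C_\eta(r+\log d)$. Fix $M\in\mathbb R^{N\times d}$ with $\|M\|_F^2\le d\tau$ and $\|M\|^2\le K\tau$. Fix subspaces $\mathcal U\subseteq\mathbb R^N$ and $\mathcal A\subseteq\mathbb R^d$ of dimension at most $r$. Let $Z=MO$ with $O$ Haar orthogonal. With probability at least $1-e^{-d_*/C_\eta}$, both statements below hold.*

*(i) There is a linear map $c:\mathcal A\to\mathbb R^d$ such that $2\sigma(Z)c(a)=Ma+n(a)$, where*
$$n(a)\perp\mathcal U+M\mathcal A,\qquad\|n(a)\|^2\le(\gamma^2+\eta)\tau\|a\|^2,\qquad\|c(a)\|^2\le(1+\eta)\|a\|^2.$$

*(ii) Up to a matrix of rank at most one, $2\sigma(Z)$ has squared Frobenius norm at most $(\kappa+\eta)d\tau$.*

**Proof.** Rescale so that $\tau=1$. Let $\epsilon\le1/10$ be a small absolute multiple of $\eta$, and put $\delta=\epsilon/\sqrt K$ and $t^2=4\log(2/\delta)$. Then $\delta^2d/t^2\ge c_\epsilon d_*$ for some $c_\epsilon>0$. Each event below fails with probability $e^{-\Omega_\epsilon(d_*)}$. We use at most $d+e^{O_\epsilon(r)}$ of them, so a union bound applies for large $C_\eta$.

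*Step 1: the even part.* Let $\Pi_0=I_d-\mathbf 1\mathbf 1^\top/d$ and $H=|Z|\Pi_0$. A uniform unit vector $v\in\mathbb R^d$ satisfies $\mathbb Ev_i^2=1/d$ and $\mathbb E|v_iv_j|=2/(\pi d)$ for $i\ne j$. This follows from the polar decomposition of a Gaussian vector. Applying it to each row of $Z$ gives
$$\mathbb EH^\top H=\gamma^2\,\frac{\|M\|_F^2}{d}\,\Pi_0\preceq\gamma^2I.$$

For a fixed unit vector $x$, the function $O\mapsto\|Hx\|$ is $\sqrt K$-Lipschitz. It is unchanged when a column of $O$ changes sign, so (C1) applies. Take for $x$ the coordinate vectors, and then the points of a $\frac12$-net of size $5^d$. For an absolute constant $C_0$, we obtain
$$\max_j\|He_j\|\le\gamma+\epsilon,\qquad\|H\|\le C_0\sqrt K.\tag{3}$$
The second bound fails with probability at most $e^{-d}$.

*Step 2: random signs.* Define
$$\mathcal E=\mathcal U+M\mathcal A,\qquad\mathcal A'=\mathcal A+M^\top\mathcal E,\qquad\mathcal F=\mathrm{span}(\mathbf 1)+|Z|^\top\mathcal E.$$
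Then $\mathcal A'$ is deterministic, $\dim\mathcal A'\le3r$ and $\dim\mathcal F\le2r+1$. Write $O=O'S$, where $O'$ is Haar and $S$ is an independent diagonal matrix of uniform signs. Both $H$ and $\mathcal F$ depend only on $O'$.

Fix a unit vector $a\in\mathcal A'$ and put $v=O'^\top a$, so that $O^\top a=Sv$. Split $v=v'+v''$, where $v'$ clips each coordinate to $[-t/\sqrt d,\,t/\sqrt d]$. The bound $\Pr(|v_1|>u)\le2e^{-du^2/2}$ gives
$$\mathbb E\|v''\|^2\le4e^{-t^2/2}=\delta^2.$$
Since $\|v''\|$ is $1$-Lipschitz in $v$, (C1) gives $\|v''\|\le2\delta$.

Now condition on $O'$. For a fixed matrix $B$, the function $S\mapsto\|BSv'\|$ is convex and $(t\|B\|/\sqrt d)$-Lipschitz. Its second moment is $\sum_jv_j'^2\|Be_j\|^2$. By (C2), except with probability $e^{-\delta^2d/(8t^2)}$,
$$\|BO^\top a\|\le\Big(\sum_jv_j'^2\|Be_j\|^2\Big)^{1/2}+3\delta\|B\|.$$
For $B=H$, the right side is at most $\gamma+O(\epsilon)$ by (3). For $B=\Pi_{\mathcal F}$, the sum is at most $t^2(2r+1)/d\le\delta^2$.

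Apply both bounds on an $\epsilon$-net of the unit sphere of $\mathcal A'$. With $\mathcal B=O^\top\mathcal A'$, we obtain
$$\|Hb\|\le(\gamma+O(\epsilon))\|b\|,\qquad\|\Pi_{\mathcal F}b\|\le5\delta\|b\|\qquad(b\in\mathcal B).\tag{4}$$

*Step 3: exact cancellation.* Let $\Omega$ be the restriction of $\Pi_{\mathcal B}\Pi_{\mathcal F}$ to $\mathcal B$. By (4), $0\preceq\Omega\preceq25\delta^2I$. For $a\in\mathcal A$, put
$$b=O^\top a,\qquad c=(I-\Pi_{\mathcal F})(I-\Omega)^{-1}b.$$
Then $c\perp\mathcal F$, $\Pi_{\mathcal B}c=b$ and $\|c\|^2=\langle b,(I-\Omega)^{-1}b\rangle$. Hence
$$\|c-b\|^2=\|c\|^2-\|b\|^2\le36\delta^2\|a\|^2.$$

Since $Zb=Ma$,
$$n:=2\sigma(Z)c-Ma=Z(c-b)+|Z|c.$$
The first term is orthogonal to $\mathcal E$ because $Z^\top\mathcal E\subseteq\mathcal B$ and $c-b\perp\mathcal B$. The second is orthogonal to $\mathcal E$ because $c\perp\mathcal F$. Also $|Z|c=Hc$, because $c\perp\mathbf 1$. Therefore
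$$\|n\|\le\|Hb\|+(\|Z\|+\|H\|)\|c-b\|\le(\gamma+O(\epsilon))\|a\|.$$
This proves (i).

*Step 4: total energy.* The matrix $2\sigma(Z)-(Z+H)$ has rank at most one. We have $\langle Z,H\rangle_F=\sum_jS_{jj}\langle MO'e_j,He_j\rangle$. By (3), the squared coefficients sum to at most $d$. Hoeffding's inequality then gives $\langle Z,H\rangle_F\le\epsilon d$. Thus
$$\|Z+H\|_F^2\le d\big(1+(\gamma+\epsilon)^2+2\epsilon\big),$$
which proves (ii). ∎

### A.2. Proof of Theorem 2

Choose $\eta>0$ so small that $h=(1+\eta)^{1/(1-q)}$ satisfies
$$h\le2,\qquad h(\gamma^2+\eta)\le\bar\kappa-1,\qquad(1+\eta)(\kappa+\eta)\le\bar\kappa.$$

The weights are invariant under right rotation, and $\mathrm{Rep}_p(YO)=\mathrm{Rep}_p(Y)O$. We may therefore write $Z^{(k)}=M_kO_k$, with $O_k$ Haar and independent of $M_k$ and of the earlier layers. Moreover,
$$M_{k+1}M_{k+1}^\top=(Y_kY_k^\top)^q,\qquad Y_k=P\sigma(Z^{(k)}).\tag{5}$$
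For Gaussian weights and $q=0$, (5) holds because the weights are almost surely invertible.

We construct numbers $\tau_k$ and linear maps $A_k:\mathcal S\to\mathbb R^d$, determined before $O_k$ is drawn, such that
$$\Pi_{\mathcal U}M_kA_ky=y,\qquad\|M_k\|_F^2\le d\tau_k,\qquad\|M_k\|^2\le K\tau_k.\tag{6}$$
Put $g_k=\|M_kA_k\|^2$ and $w_k=\tau_k\|A_k\|^2$. Initially take $\tau_1=\|M_1\|^2$, and let $A_1$ attain $\chi$. Then $g_1,w_1\le\chi^2$.

At layer $k$, apply Lemma 8 with $\mathcal A=A_k\mathcal S$. The probability of a failure among the first $L$ layers is at most $Le^{-d_*/C}$. Assume there is none.

*The scale.* Set
$$\tau_{k+1}=(1+\eta)\big((\kappa+\eta)\mu^2\tau_k/4\big)^q.$$
We have $\|Y_k\|^2\le d\tau_k$, so (5) gives
$$\|M_{k+1}\|^2\le(d\tau_k)^q=K(\mu^2\tau_k/4)^q\le K\tau_{k+1}.$$
By Lemma 8(ii) and Assumption 1, $Y_k$ is the sum of a matrix of rank at most $r+1$ and a matrix of squared Frobenius norm at most $(\kappa+\eta)\mu^2d\tau_k/4$. The latter quantity bounds the sum of the squared singular values of $Y_k$ after the first $r+1$. By concavity of $u\mapsto u^q$,
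$$\|M_{k+1}\|_F^2\le(r+1)K(\mu^2\tau_k/4)^q+d\big((\kappa+\eta)\mu^2\tau_k/4\big)^q\le d\tau_{k+1}.$$
The last step uses $(r+1)K\le\eta d$, which holds for large $C$.

*The signal.* For a unit vector $y\in\mathcal S$, let $y'=(P|_{\mathcal S})^{-1}y$, so that $\|y'\|\le1/\lambda$. Put $a=A_ky'$ and
$$v=2Y_kc(a)=P\big(M_ka+n(a)\big),\qquad A_{k+1}y=M_{k+1}^{+}v,$$
where $+$ denotes the pseudoinverse. This defines a linear map. By (5), $M_{k+1}A_{k+1}y=v$. Also $\Pi_{\mathcal U}v=Py'=y$, so (6) holds at layer $k+1$.

The vectors $M_ka-y'$ and $n(a)$ lie in $\mathcal U^\perp$ and are orthogonal to each other. The first has squared norm at most $(g_k-1)\|y'\|^2$. Consequently,
$$g_{k+1}\le1+\theta^{-2}\big(g_k-1+(\gamma^2+\eta)w_k\big).\tag{7}$$

Hölder's inequality in the eigenbasis of $Y_kY_k^\top$ gives
$$\|A_{k+1}y\|^2=v^\top(Y_kY_k^\top)^{-q}v\le\|v\|^{2(1-q)}\big(v^\top(Y_kY_k^\top)^{-1}v\big)^q\le\|v\|^{2(1-q)}\|2c(a)\|^{2q}.$$
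Multiplying by $\tau_{k+1}$ yields
$$w_{k+1}\le(1+\eta)\,g_{k+1}^{1-q}\,(\bar\kappa w_k/\theta^2)^q.\tag{8}$$

*The recursion.* In case (a) we have $q=0$, and we set $\omega=1$. In both cases define
$$f(m)=1+\theta^{-2}\big((1+(\bar\kappa-1)\omega)m-1\big),$$
$$m_1=\chi^2/\omega,\qquad m_{k+1}=\max\{f(m_k),\ (1-q)f(m_k)+qm_k\}.$$
Note that $m_k\ge1$. We claim that $g_k\le m_k$ and $w_k\le h\omega m_k$. This holds for $k=1$. If it holds for $k$, then (7) gives $g_{k+1}\le f(m_k)$. Since $(1+\eta)h^q=h$ and $(\bar\kappa/\theta^2)^q=\omega^{1-q}$, (8) gives
$$w_{k+1}\le h\omega\,f(m_k)^{1-q}m_k^q\le h\omega\,m_{k+1}.$$

For a unit vector $y\in\mathcal S$, take $b=O_k^\top A_ky/m_k$. Since $\langle y,M_kA_ky\rangle=1$,
$$\|y-Z^{(k)}b\|^2\le1-1/m_k,\qquad\|b\|^2\|Z^{(k)}\|_F^2\le dw_k/m_k^2\le2d.$$

In case (a), $1/m_{k+1}=F_{\bar\kappa}(1/m_k)$, which proves the claim there. In case (b), $f$ has slope at most $\bar\kappa/\theta^2$ and fixed point $m_*=1/(1-e_\infty)$. Hence
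$$(m_{k+1}-m_*)_+\le\rho\,(m_k-m_*)_+,$$
and so $1-1/m_k\le e_\infty+(m_k-m_*)_+\le e_\infty+\rho^{k-1}m_1$. ∎

### A.3. Proofs of Corollary 3 and Proposition 4

**Corollary 3.** For (i), let $y$ be the unit eigenvector. Lemma 8 gives $c=c(A_ky)$ with $\langle y,2\sigma(Z^{(k)})c\rangle=1$ and $\|c\|^2\le4m_k/\tau_k$. Hence
$$\|\sigma(Z^{(k)})^\top y\|^2\ge\frac{\tau_k}{16m_k}\ge\frac{\|\sigma(Z^{(k)})\|_F^2}{16\,d\,m_k}.$$
Now use $I-P\succeq(1-\nu)yy^\top$ and $m_k\le\max\{m_1,m_*\}$.

For (ii), the component of $y$ orthogonal to $\mathcal S$ has squared norm at most $E(y)/(1-\lambda)$. Apply Theorem 2 to the other component. ∎

**Proposition 4.** Given the past, if $Z^{(k)}$ has rank two, then it has the law of $(\Gamma\Gamma^\top)^{-1/2}\Gamma$, where $\Gamma\in\mathbb R^{2\times d}$ is standard Gaussian. Fix a small absolute constant $\epsilon>0$. With probability at least $e^{-C'd}$, the first $d-1$ columns of $\Gamma$ are within $\epsilon$ of $(-1,-1)^\top$, and the last is within $\epsilon$ of $\sqrt{d-1}\,(1,-1)^\top$.

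On that event, $\Gamma\Gamma^\top=2(d-1)(I+O(\epsilon))$. The first $d-1$ columns of $Z^{(k)}$ are then negative, so $\sigma(Z^{(k)})$ has at most one nonzero column. The next layer has the form $vo^\top$ with $v\ge0$. Since $\sigma(vo^\top)=v\,\sigma(o)^\top$, this form persists. The waiting time is dominated by a geometric variable with mean $e^{C'd}$, and Markov's inequality finishes the proof. ∎

## Appendix B. Proofs for Section 5

We repeatedly use the inequality of Mirsky (1960): the ordered singular values of two matrices differ in $\ell^2$ by at most their Frobenius distance.

For $B\in\mathbb R^{r\times d}$, let $\mathrm{sv}(B)\in\mathbb R^r$ be its ordered singular values. Put $t(Z)=\mathrm{sv}(U^\top M)$, where $M\in\mathbb R^{N\times d}$ is any partial isometry with range $\mathrm{span}\,Z$. Then $R(Z)=\|t(Z)\|^2/r$. The function $\varphi(u)=F_\kappa(u^2)^{1/2}$ is increasing and $(\theta/\sqrt\kappa)$-Lipschitz on $[0,\infty)$. We apply it coordinatewise.

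### B.1. A Deterministic Step

For $Z_0\in\mathbb R^{N\times d}$, define
$$G=(I-J)|Z_0|,\qquad B=U^\top Z_0,\qquad\Sigma=\kappa I+(\theta^2-1)B^\top B,\qquad Q=P_0(Z_0+G)\Sigma^{-1/2},$$
and the defect
$$\delta(Z_0)=\|Z_0^\top Z_0-I\|_F+\|G^\top G-\gamma^2I\|_F+\|Z_0^\top G\|_F+\|U^\top G\|_F.$$

**Lemma 9** *Suppose that $\|Z_0\|,\|G\|\le\Lambda$. For any $Z\in\mathbb R^{N\times d}$, put $\varepsilon=1+\delta(Z_0)+\|Z-Z_0\|_F$. There is a partial isometry $M$ with range $\mathrm{span}\,P\sigma(Z)$ such that each of*
$$\|Q^\top Q-I\|_F,\qquad\|M-Q\|_F,\qquad\|t(P\sigma(Z))-\varphi(\mathrm{sv}(B))\|$$
*is at most $C(\theta,\Lambda)\,\varepsilon$.*

**Proof.** We have $P_0^\top P_0=I+(\theta^2-1)UU^\top$, $U^\top P_0=\theta U^\top$ and $\Sigma\succeq I$. Expanding the products gives
$$\|Q^\top Q-I\|_F\le C\delta(Z_0),\qquad\|U^\top Q-\theta B\Sigma^{-1/2}\|_F\le\theta\,\delta(Z_0).\tag{9}$$
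In particular, $Q$ is within $C\varepsilon$ in Frobenius norm of a matrix $Q_0$ with orthonormal columns.

By (2) and the identity $2\sigma(Z)=Z+|Z|$,
$$Y:=\frac2\mu P\sigma(Z)\Sigma^{-1/2}=Q+\Delta+\beta\,\mathbf 1x^\top$$
for a scalar $\beta$, a unit vector $x$, and a matrix $\Delta$ with $\|\Delta\|_F\le2\theta\|Z-Z_0\|_F$.

Put $Y_1=Y(I-xx^\top)$. Then $\|Y_1-Q_0\|_F\le C\varepsilon$. By Mirsky's inequality, the partial isometry $M_1=\mathrm{Rep}_{-1/2}(Y_1)$ is within $C\varepsilon$ of $Y_1$. Also $M_1x=0$.

The span of $Y$ exceeds that of $Y_1$ by at most one dimension. Let $v$ be a unit vector spanning the orthogonal complement of $\mathrm{span}\,Y_1$ in $\mathrm{span}\,Y$, or $v=0$ if the spans agree. Then $M=M_1+vx^\top$ has the required range, and $\|M-Q\|_F\le C\varepsilon$.

Finally, $\mathrm{sv}(\theta B\Sigma^{-1/2})=\varphi(\mathrm{sv}(B))$. The last bound now follows from (9) and Mirsky's inequality. ∎

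### B.2. Proof of Theorem 5

*Step 1: all networks lie in few subspaces.* Starting from $\mathcal A_0=\mathrm{span}\,X$, consider sequences
$$\mathcal B_k=\mathrm{span}(\mathbf 1,U)+T\mathcal A_{k-1},\qquad\mathcal A_k=\sum_{j=1}^dD_{k,j}\mathcal B_k,$$
where each $D_{k,j}$ is the diagonal $0/1$ matrix that marks the positive entries of some vector in $\mathcal B_k$. Note that $P\mathcal A_{k-1}\subseteq\mathcal B_k$. For any weights, choose $D_{k,j}$ to be the activation pattern of column $j$ of $Z^{(k)}$. Induction then gives
$$\mathrm{span}\,Z^{(k)}\subseteq\mathcal B_k,\qquad\mathrm{span}\,\sigma(Z^{(k)})\subseteq\mathcal A_k.$$

For $k\le L$, all these dimensions are at most some $n=n(d,L)\ge d$. The positivity patterns of an $n$-dimensional subspace have VC dimension at most $n$. By the Sauer–Shelah lemma, there are at most $(N+1)^n$ of them.

Specify each $D_{k,j}$ by its position in the lexicographic list of patterns of $\mathcal B_k$, and let positions beyond the list denote the zero matrix. Call the resulting $dL$ integers an *itinerary*. There are at most $(N+1)^{ndL}$ itineraries, and their index set is deterministic.

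Fix an itinerary. Its subspaces can be computed by evaluating $T$ on orthonormal vectors $v_1,\dots,v_m\in\mathcal W$. Each $v_j$ is chosen from $X$ and the earlier answers, and we add queries if necessary so that $m=nL$. By Haar invariance, $Tv_j$ is conditionally uniform on the unit sphere of the orthogonal complement of the earlier answers in $\mathcal W$. Thus
$$\Phi=[U,Tv_1,\dots,Tv_m]$$
is a uniformly random orthonormal frame in $\mathbf 1^\perp$. Every $\mathcal B_k$ with $k\le L$ lies in $\mathrm{span}(\mathbf 1,\Phi)$.

*Step 2: these subspaces are uniformly Gaussian.* Fix $\eta>0$. With probability $1-O(e^{-cN})$, where the constants depend only on $r+m$ and $\eta$, the following holds. For all affine functions $\ell,\ell'$ on $\mathbb R^{r+m}$ whose coefficient vectors have norm at most one, the averages of
$$|\ell|,\qquad|\ell|\,\ell',\qquad|\ell|\,|\ell'|$$
over the rows of $\sqrt N\Phi$ are within $\eta$ of their standard Gaussian expectations.

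To see this, realize $\Phi$ by centering and whitening a standard Gaussian matrix. Apply Bernstein's inequality to its sample mean, to its sample covariance, and to the three averages on a finite net of coefficients. When the sample second moments are bounded, the averages are Lipschitz in the coefficients. Centering and whitening change the coefficients by an arbitrarily small amount. This proves the claim.

A union bound makes the claim hold for all itineraries with probability tending to one. We work on that event.

*Step 3: white matrices have bounded defect.* Let $Z_0$ have orthonormal columns in $\mathrm{span}(\mathbf 1,\Phi)$. The rows of $\sqrt NZ_0$ are $x=\beta+A\zeta$, where $\zeta$ runs over the rows of $\sqrt N\Phi$ and
$$\beta\beta^\top+AA^\top=I_d.$$
In particular, $\|\beta\|\le1$ and $\|A\|\le1$. The matrices $G^\top G$, $Z_0^\top G$ and $U^\top G$ are the sample covariances of $|x|$ with $|x|$, with $x$, and with the first $r$ coordinates of $\zeta$. We bound their values when $\zeta$ is standard Gaussian.

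- For $i\ne j$, the Gaussian covariance identity gives $|\mathrm{Cov}(|x_i|,|x_j|)|\le|\mathrm{Cov}(x_i,x_j)|=|\beta_i\beta_j|$, because the absolute value is $1$-Lipschitz.
- Write $x_i=\beta_i+\sqrt{1-\beta_i^2}\,z$ with $z$ standard normal. Then $\mathbb E|x_i-z|\le2|\beta_i|$. Since $\mathbb Ex_i^2=1$, it follows that $|\mathrm{Var}\,|x_i|-\gamma^2|\le4|\beta_i|$.
- Gaussian integration by parts gives $\mathrm{Cov}(\zeta,|x_i|)=A^\top e_i\,\mathbb E\,\mathrm{sign}(x_i)$, and $|\mathbb E\,\mathrm{sign}(x_i)|\le2|\beta_i|$. Thus $\|\mathrm{Cov}(\zeta,|x|)\|_F\le2$.

The Gaussian value of the defect is therefore at most $1+4+2+2=9$. Choose $\eta$ small in terms of $d$. By Step 2, $\delta(Z_0)\le10$, and hence $\|G\|\le4$.

*Step 4: iteration.* Let the network be $s$-white, and put $t_k=t(Z^{(k)})$. Each $Z^{(k)}$ has rank at least $d-s^2$. Complete its polar factor to a matrix $Z_0$ with orthonormal columns in $\mathrm{span}(\mathbf 1,\Phi)$. Then
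$$\|Z^{(k)}-Z_0\|_F\le s,\qquad\|t_k-\mathrm{sv}(U^\top Z_0)\|\le s.$$

The span of $Z^{(k+1)}$ has codimension at most $s^2$ in that of $P\sigma(Z^{(k)})$. Their vectors $t$ therefore differ by at most $s$. Lemma 9, with $\Lambda=4$, now gives
$$\|t_{k+1}-\varphi(t_k)\|\le C_\theta(1+s).$$
Since $\mathrm{span}\,PX$ contains $\mathrm{span}\,U$, we also have $\|t_1-\mathbf 1\|\le s$. The Lipschitz bound on $\varphi$ yields
$$\|t_k-\sqrt{R_k}\,\mathbf 1\|\le C_\theta(1+s)\sum_{j<k}(\theta/\sqrt\kappa)^j.$$
Dividing by $\sqrt r$ proves the first assertion.

For WeightRep with invertible weights, $Z^{(k)}$ is a partial isometry. Let $s_k^2=d-\mathrm{rank}\,Z^{(k)}$, so that $\|Z^{(k)\top}Z^{(k)}-I\|_F=s_k$ and $s_1=0$. Lemma 9 places a partial isometry onto $\mathrm{span}\,Z^{(k+1)}$ within $C_\theta(1+s_k)$ of a matrix with orthonormal columns. Thus $s_{k+1}\le C_\theta(1+s_k)$. Enlarging $C_\theta$ proves the second assertion. ∎

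### B.3. Proof of Corollary 6

For (i), apply Theorem 2(a) with $\chi=1$ and $\bar\kappa$ close to $\kappa$. Then apply Theorem 5 with $s=0$.

For (ii), use $F_\kappa(R)\le\theta^2R/\kappa$ and sum the geometric series in Theorem 5. For the other network, note that $PU=\theta\mu U$ and $P\sigma(U)-P\sigma(-U)=\theta\mu U$. The weights can therefore be chosen so that $Z^{(k)}=[U,-U,0]$ for every $k$. ∎

### B.4. Proof of Theorem 7

With a symmetric operator the features need not be Gaussian. The next lemma replaces Step 3 of Appendix B.2.

**Lemma 10** *Let $\xi\sim\mathcal N(0,I_d)$ and $x=f(\xi)\in\mathbb R^d$, where $f$ is $\Lambda$-Lipschitz for a fixed $\Lambda\ge1$. Suppose that $\mathbb Ex=0$ and $\|\mathrm{Cov}\,x-I\|_F=o(\sqrt d)$. For Haar orthogonal $O$, put $g=|O^\top x|-\mathbb E_\xi|O^\top x|$. Then each of*
$$\|\mathrm{Cov}_\xi\,g-\gamma^2I\|_F^2,\qquad\|\mathbb E_\xi\,gx^\top\|_F^2,\qquad\|\mathbb E_\xi\,g\xi^\top\|_F^2$$
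*has expectation $o(d)$ over $O$.*

**Proof.** Primes denote independent copies. Let $\varrho$ be the cosine of the angle between $x$ and $x'$, taken to be zero if either vanishes. For a uniform unit vector $o$, the arc-cosine formula (Cho and Saul, 2009) gives
$$d\,\mathbb E_o|o^\top x|\,|o^\top x'|=\frac2\pi\|x\|\|x'\|\Big(\sqrt{1-\varrho^2}+\varrho\arcsin\varrho\Big)=\frac2\pi\|x\|\|x'\|+\psi,\tag{10}$$
where $0\le\psi\le\|x\|\|x'\|\varrho^2=(x^\top x')\,\varrho$.

The Gaussian Poincaré inequality gives $\mathrm{Cov}\,x\preceq\Lambda^2I$ and $\mathrm{Var}\,\|x\|\le\Lambda^2$. Also $\mathbb E\|x\|^2=d(1+o(1))$. By Gaussian concentration, $\Pr(\|x\|<\sqrt d/2)$ is exponentially small. Conditioning on the primed variables, it also shows that $x^\top x'/\sqrt d$ and $\xi^\top\xi'/\sqrt d$ have bounded moments of every order. The same then holds for $\sqrt d\,\varrho$, and so $\|\psi\|_{L^2}=O(1)$.

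*Cross terms.* For $\zeta=x$ or $\zeta=\xi$, (10) gives
$$\mathbb E_O\|\mathbb E_\xi\,g\zeta^\top\|_F^2=\frac2\pi\big\|\mathbb E\,\|x\|\zeta\big\|^2+\mathbb E\big[(\zeta^\top\zeta')\psi\big]\le\Lambda^4+O(\sqrt d).$$

*Diagonal terms.* For unit vectors $u,v$, let $\Gamma(u,v)=\mathrm{Cov}(|u^\top x|,|v^\top x|)$, so that $|\Gamma|\le\Lambda^2$. Put $m(o)=\mathbb E_\xi|o^\top x|$. Then $\mathbb E_om=\mathbb E\|x\|\cdot\mathbb E|o_1|\to\sqrt{2/\pi}$, and (10) gives $\mathbb E_om^2\to2/\pi$. Also $o^\top(\mathrm{Cov}\,x)\,o\to1$ in probability. Hence $\Gamma(o,o)\to\gamma^2$ in $L^2$, and the diagonal contributes $o(d)$.

*Off-diagonal terms.* For independent uniform $u$ and $v$, the quantity $\mathbb E\,\Gamma(u,v)^2$ is the squared $L^2$ norm of the kernel $\mathbb E_o|o^\top x||o^\top x'|$, centered in each variable. By (10), it is $O(d^{-2})$.

We need the same bound for orthogonal $u$ and $v$. The kernel $\Gamma^2$ is continuous, positive semidefinite, and even in each argument. Let $\Psi(u^\top v)$ be its average over simultaneous rotations of $u$ and $v$. By the theorem of Schoenberg (1942),
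$$\Psi=\sum_{j\ge0}a_j\,p_{2j},\qquad a_j\ge0,\qquad\sum_ja_j=\Psi(1)\le\Lambda^4,$$
where the $p_{2j}$ are the Gegenbauer polynomials of the sphere, normalized by $p_{2j}(1)=1$. The coefficient $a_0$ is the average over independent pairs, so $a_0=O(d^{-2})$. Moreover,
$$p_{2j}(0)=(-1)^j\prod_{i=0}^{j-1}\frac{2i+1}{d-1+2i}.$$
The term $j=1$ is nonpositive at zero. Therefore
$$\Psi(0)\le a_0+\frac{3\Lambda^4}{d^2-1}=O(d^{-2}).$$
The off-diagonal entries contribute $d(d-1)\Psi(0)=O(1)$. ∎

**Proof of Theorem 7.** Call a quantity *small* if it is $o(\sqrt d)$ in probability, as first $N\to\infty$ and then $d\to\infty$. The weights are invertible and invariant under right rotation. We may therefore realize $Z^{(k)}$ as $M_kO_k$, where $O_k$ is a fresh Haar matrix and $M_k$ is any partial isometry onto the required span, chosen from the past.

We show by induction that there is a map $f_k:\mathbb R^d\to\mathbb R^d$ with the following properties. It depends only on $O_1,\dots,O_{k-1}$, it is $(2\theta)^{k-1}$-Lipschitz, and $\mathbb E_\xi f_k(\xi)=0$. With $f_k$ applied to each row of $\Xi$, the quantities
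$$\|\mathrm{Cov}_\xi f_k-I\|_F,\qquad\|M_k-f_k(\Xi)/\sqrt N\|_F,\qquad\|t(M_k)-\sqrt{R_k}\,\mathbf 1\|$$
are small.

Here $P_0=I+(\theta-1)UU^\top$, so $\mathrm{span}\,PX=\mathrm{span}\,X$. For $k=1$, take $M_1=X$ and $f_1(\xi)=\xi$. The law of large numbers gives $\|X-\Xi/\sqrt N\|_F\to0$.

Suppose the claim holds for $k$, and write $\Lambda=(2\theta)^{k-1}$. Put
$$x=O_k^\top f_k(\xi),\qquad g=|x|-\mathbb E_\xi|x|,\qquad y=(\xi_1,\dots,\xi_r)^\top,\qquad Z_0=f_k(\Xi)O_k/\sqrt N.$$
Then $\|Z^{(k)}-Z_0\|_F$ is small. As $N\to\infty$, the matrices in $\delta(Z_0)$ converge to the corresponding covariances of $x$, $g$ and $y$. Lemma 10, applied conditionally on $f_k$, shows that $\delta(Z_0)$ is small. By the Poincaré inequality, $\|Z_0\|,\|G\|\le2\Lambda$ with probability tending to one.

Let $B_\infty=\mathbb E_\xi\,yx^\top$ and $\Sigma_\infty=\kappa I+(\theta^2-1)B_\infty^\top B_\infty$. Define
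$$f_{k+1}(\xi)=\Sigma_\infty^{-1/2}\Big(x+g+(\theta-1)\,\mathbb E_\xi\big[(x+g)y^\top\big]\,y\Big).$$
This map is centered. It is $2\theta\Lambda$-Lipschitz, because $x+g$ is $2\Lambda$-Lipschitz and $\|\mathbb E_\xi(x+g)y^\top\|\le2\Lambda$. By the law of large numbers, the matrix $Q$ of Lemma 9 satisfies
$$\|Q-f_{k+1}(\Xi)/\sqrt N\|_F\to0,\qquad Q^\top Q\to\mathrm{Cov}_\xi f_{k+1}.$$

Take $M_{k+1}$ to be the partial isometry supplied by Lemma 9. That lemma makes the first two quantities small at layer $k+1$. Since $\|\mathrm{sv}(U^\top Z_0)-t(M_k)\|$ is small and $\varphi$ is Lipschitz, it makes the third small as well. This completes the induction.

Finally, $r=\lfloor\alpha d\rfloor$, so $R(Z^{(k)})=\|t(M_k)\|^2/r\to R_k$ in probability. ∎
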